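# A logarithmic memory law for the approximated gradient method for Elman networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximated gradient method trains an Elman network by treating its context as a constant input. We prove that the effort saved in each epoch can cost exponentially many epochs. For linear networks with contractive initial weights and small steps, whatever the width and the training data, the network obtained after training time $\tau$ is close to one with $O(\log\tau)$ hidden neurons. The same holds for wide tanh networks with small random initial weights. For a family of plants with memory $n$, we determine the training time for every truncation window $h$. It is $\theta^{-2n/(h+1)}$ up to polynomial factors, where $\theta$ is the initial recurrent gain. From the same initial weights, the exact gradient method needs only polynomially many epochs.

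*Key words:* Elman network; Approximated gradient method; Truncated backpropagation; Memory; Training time

## 1 Introduction

An Elman network [2] feeds its hidden layer back to itself with a delay of one step. Its classical training rule ignores the dependence of this feedback on the weights. This rule is the approximated gradient method, or truncated backpropagation through time [3] with a window of one step. Xu, Li and Wu [1] studied whether it is a sound replacement for the exact gradient method, and stated a monotonicity and convergence theorem. We do not rely on that theorem, because the first-order term in estimate (33) of [1] does not have the sign needed for (36) there.

Convergence alone would not settle the matter, since one also needs to know what is learned and how soon. Pham and Liu [4] found in experiments that the rule failed to identify linear plants of order two and three, while dynamic backpropagation succeeded. How the training method limits the memory of a recurrent network is raised as an open question in [5].

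Existing theory mostly controls the bias of the truncated gradient. The bias can cause divergence [6]. It decays with the window in stable networks [7,9], and growing windows give local convergence [8]. For a window of one step, descent has been proved in a kernel limit with a simplified recurrent matrix [10]. Slow learning of long memory is known for the *exact* gradient in certain regimes [11,12], and polynomial guarantees are known for it in a special parametrization [13]. We know of no result that bounds the order of the system that the approximated gradient can build, or that gives the training time as a function of the window.

This paper provides both. The first theorem shows that the order grows at most logarithmically with the training time, on every data set and at every width. From very small initial weights the network stays of order one for a long time, in agreement with [4]. The second theorem gives the exact exponential rate of the training time for all windows on a family of plants. It shows that the logarithmic bound is attained, and that the exact gradient is not subject to it.

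The starting point is the balance identity for feedforward linear networks [15,16], with its discrete form and the resulting alignment of layers [17]. Balance has been used for exact gradients in recurrent networks [20]. A related restriction on the weight changes of the Atiya–Parlos rule was found in [14]. Our wide limit is of the type studied in [19], and the plants are modelled on the staircase idea of [18].

Sections 2 and 3 fix the network and the algorithms. Section 4 states the results, Section 5 compares them on an example, and Section 6 concludes. The proofs are in the Appendix.

## 2 Structure of Elman networks

The network has $N$ inputs, $M$ hidden neurons and one linear output. Its input, recurrent and output weights are $U\in\mathbb R^{M\times N}$, $V\in\mathbb R^{M\times M}$ and $c\in\mathbb R^M$. Put $W=(U,V)$, and let $w$ be the vector of all weights. All signals vanish for $t\le0$, and

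$$u(t)=\begin{pmatrix}x(t)\\ y(t-1)\end{pmatrix},\qquad s(t)=Wu(t),\qquad y(t)=G(s(t)),\qquad z(t)=c\cdot y(t). \tag{1}$$

In a *linear network* $G$ is the identity. In a *tanh network* it applies $\tanh$ to each coordinate.

We use the Euclidean norm for vectors, including $w$, and the operator norm for matrices. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$. For a signal of length $Q$ we put $\|x\|_Q^2=Q^{-1}\sum_{t=1}^Q\|x(t)\|^2$.

**Definition 1** The impulse response of a linear network is $H_j=c^TV^jU$, $j\ge0$, and its transfer function is $H(\zeta)=\sum_jH_j\zeta^j$. The distance between two linear networks, possibly of different widths, is $\sum_{j\ge0}\|H_j-H_j'\|$.

By Young's inequality, networks at distance at most $\varepsilon$ satisfy

$$\|z-z'\|_Q\le\varepsilon\|x\|_Q \tag{2}$$

for every input and every $Q$. The transfer functions of linear networks with $d$ hidden neurons are exactly the real rational functions

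$$P(\zeta)/q(\zeta),\qquad \deg P<d,\quad \deg q\le d,\quad q(0)=1, \tag{3}$$

where $P$ is a row vector and $q$ is scalar. One direction is Cramer's rule, and the other is the observer canonical form.

## 3 Approximated gradient learning algorithm

For training samples $\{x(t),O(t)\}_{t=1}^Q$, put $e(t)=O(t)-z(t)$ and

$$E(w)=\tfrac12\|e\|_Q^2 .$$

Let $E_d^*$ be the infimum of $E$ over linear networks with $d$ hidden neurons.

**Definition 2** The approximated gradient with window $h$, written $p^{(h)}(w)$, is the average over $t$ of the gradients of $\frac12e(t)^2$, each computed with $y(t-h)$ held constant.

The method of [1,2] is the case $h=1$, and $p^{(\infty)}=\nabla E$. For a linear network, the two parts of $-p^{(h)}$ corresponding to $c$ and $W$ are

$$\frac1Q\sum_te(t)y(t),\qquad \frac1Q\sum_t\sum_{0\le i<h}e(t)\,(V^T)^ic\,u(t-i)^T. \tag{4}$$

With learning rates $\eta_k\in(0,1]$, the weights are updated by

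$$\Delta w^k=w^{k+1}-w^k=-\eta_k\,p^{(h)}(w^k). \tag{5}$$

The *training time* after $K$ epochs is $\tau=\sum_{k<K}\eta_k$. Since $\tau\le K$, a lower bound on $\tau$ is also a lower bound on the number of epochs.

For a linear network and $h=1$, the rule becomes

$$\Delta c=\eta Wr,\qquad \Delta W=\eta\,c\,r^T,\qquad r=\frac1Q\sum_te(t)u(t). \tag{6}$$

## 4 Main results

Each of the three results below uses one assumption.

**Assumption (A1)** For an integer $m\ge1$ and a number $\rho\in(0,1)$,

$$\sigma_m(W^0)^2+\sum_{k<K}\|\Delta w^k\|^2\le\rho^2 .$$

**Assumption (A2)** The law of the initial weights is invariant under $(c,U,V)\mapsto(\Omega c,\Omega U,\Omega V\Omega^T)$ for every orthogonal $\Omega$. The norms $\|c^0\|$ and $\|W^0\|$ are bounded in probability as $M\to\infty$.

**Assumption (A3)** There are $N=n$ inputs $x_0(t),\dots,x_{n-1}(t)$, which are independent standard Gaussian variables for $1\le t\le Q$. The target is

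$$O(t)=\sum_{j=0}^{n-1}x_j(t-j). \tag{7}$$

The initial recurrent matrix is $V^0=\theta\Omega$, where $0<\theta\le\frac12$ and $\Omega$ is a uniformly distributed orthogonal matrix. The entries of $c^0$ and $U^0$ are centred Gaussian variables with variances $\theta^2/M$ and $\kappa^2/M$, where $\kappa=n^{-4}$. All these random objects are independent.

**Remark 3** In (A1) one can take $m=1$ if $\|W^0\|<1$. If only $\|V^0\|<1$, one can take $m=N+1$, and the input weights are then arbitrary. The sum in (A1) is small in each of the following cases.

(i) The learning rates are small. If $\sigma_m(W^0)<\rho$ and $\tau$ is given, then (A1) holds for the rule (6) once all $\eta_k$ lie below a threshold that does not depend on $M$. This is proved after Lemma 8.

(ii) A descent estimate $E(w^{k+1})\le E(w^k)-\beta\|\Delta w^k\|^2$ holds with $\beta$ large, as sought in [1]. The sum is then at most $E(w^0)/\beta$ for all $K$.

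(iii) The steps are clipped to a schedule with a small sum of squares.

Assumption (A2) holds for independent centred Gaussian weights with a common variance of order $1/M$. It also follows from (A3).

**Theorem 4 (logarithmic memory law)** Let a linear network of any width be trained on any samples by (5) with $h=1$, and suppose that (A1) holds. Put

$$R^2=4+\|c^0\|^2+\|W^0\|^2+\tau\|O\|_Q^2 .$$

(a) For every $\varepsilon\in(0,1)$, the network $w^K$ is within distance $\varepsilon$ of a linear network with

$$d\le C\left(m+\frac{\log(R^m/\varepsilon)}{\log(1/\rho)}\right) \tag{8}$$

hidden neurons. The constant $C$ depends only on $\rho$, and it is absolute for $\rho\le\frac12$.

(b) For this $d$, we have $\sqrt{2E(w^K)}\ge\sqrt{2E_d^*}-\varepsilon\|x\|_Q$.

(c) If $m=1$ and $\rho R\le1/150$, then $w^K$ is within distance $C\rho R^4$ of a linear network with one hidden neuron, where $C$ is absolute.

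The trained network need not be stable, and the error need not decrease. Part (c) says that from small initial weights the network remains of first order as long as $\tau\ll\rho^{-1/2}$.

The next statement transfers Theorem 4 to wide tanh networks.

**Proposition 5** Assume (A2), and fix the samples, $h$, $K$ and the learning rates. Train a tanh network and a linear network from the same initial weights. As $M\to\infty$, the Euclidean distance between their weights after $K$ epochs tends to zero in probability. So does the difference between their outputs on any fixed finite input sequence.

The second theorem compares all windows on the same problem.

**Theorem 6 (training time and window)** Assume (A3), with $n$ large enough in terms of $\theta$, and let $1\le h\le\infty$. Train a linear or tanh network by (5) with deterministic learning rates. There are deterministic numbers $\bar E_k$, with $\bar E_0=n/2$, such that for each $k$

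$$E(w^k)\to\bar E_k\quad\text{in probability, as }M\to\infty\text{ and then }Q\to\infty .$$

Let $K$ be the first epoch with $\bar E_K\le\frac18$. The following hold, with constants $C$ that depend only on $\theta$.

(a) For every sufficiently small constant learning rate $\eta$, the sequence $\bar E_k$ decreases to zero, and $\tau=\eta K$ satisfies

$$\left|\,\log(1+\tau)-\frac{2n}{h+1}\log\frac1\theta\,\right|\le C\log n. \tag{9}$$

(b) If $h\ge n$, and in particular for the exact gradient, the rate $\eta=n^{-C}$ is small enough in (a). Hence $K$ is bounded by a polynomial in $n$.

(c) If $h=1$, then $K\ge n^{-C}\theta^{-n}$ for all learning rates $\eta_k\in(0,1]$ that keep $\bar E_k\le n$ up to epoch $K$.

## 5 An example

For the plant (7), Theorem 6 gives the following training times, up to polynomial factors in $n$.

Table 1. Training time on the plant (7).

| Window | $1$ | $2$ | $h$ | $n/\log n$ | exact gradient |
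|---|---|---|---|---|---|
| Time | $\theta^{-n}$ | $\theta^{-2n/3}$ | $\theta^{-2n/(h+1)}$ | polynomial | polynomial |

So a truncated gradient does learn delays longer than its window, but the training time is polynomial only when $h$ is at least of order $n/\log n$. In every column the limiting error decreases monotonically to zero. A monotonicity and convergence theorem therefore cannot distinguish these methods.

Theorem 4 shows that the slowness at $h=1$ is not caused by the particular initialization in (A3).

**Corollary 7** Take the samples of (A3), fix $m$ and $\rho$, and let $n$ be large. With probability tending to one as $Q\to\infty$, the following holds for all widths and all initial weights. If a linear network trained with $h=1$ satisfies (A1) and $E(w^K)\le\frac18$, then

$$4+\|c^0\|^2+\|W^0\|^2+\tau\|O\|_Q^2\ge\rho^{-n/(Cm)},$$

where $C$ depends only on $\rho$.

The proof shows that more than $n/4$ hidden neurons are needed to fit (7). By Theorem 6, the method reaches such a fit in time $n^{O(1)}\theta^{-n}$. Hence the dependence on $\tau$ in (8) is optimal up to the constant.

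## 6 Conclusion

The approximated gradient method can amplify and feed back the memory present in the initial weights, but it enlarges only a bounded number of singular values of the recurrent matrix. The order of the trained network therefore grows at most logarithmically with time. On the plant (7) this makes the method exponentially slower than the exact gradient method, and (9) gives the trade-off for all windows.

The results have the following limits. The tanh networks covered here work in the nearly linear range, and saturated networks are not treated. Theorem 4 requires (A1) and concerns $h=1$; we do not know whether a bound of order $h\log\tau$ holds on all data. For $h<n$, the upper bound in (9) concerns the training time, and the number of epochs may be larger.

## Appendix

The letter $C$ denotes constants that may change from line to line. We first prove five lemmas. Lemmas 8 and 9 serve Theorem 4, and Lemmas 10–12 serve Theorem 6.

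**Lemma 8** Under the hypotheses of Theorem 4,

$$\sigma_{m+1}(W^K)\le\rho,\qquad \|c^K\|\le R,\qquad \|W^K\|\le R .$$

**Proof.** By (6), $W\Delta W^T=\Delta c\,c^T$. One epoch therefore changes $WW^T-cc^T$ by exactly $\Delta W\Delta W^T-\Delta c\,\Delta c^T$. Summing over the epochs gives

$$W^K(W^K)^T\preceq W^0(W^0)^T+c^K(c^K)^T+\sum_{k<K}\|\Delta W^k\|^2I. \tag{10}$$

Consider the vectors orthogonal to $c^K$ and to the first $m-1$ left singular vectors of $W^0$. They form a subspace of codimension at most $m$, on which the quadratic form on the right of (10) is at most $\rho^2$ times the squared norm. This proves the first claim.

Next, $c^TWr=Q^{-1}\sum_t(O(t)-z(t))z(t)\le\|O\|_Q^2/4$. Hence

$$\|c^K\|^2\le\|c^0\|^2+\tfrac12\tau\|O\|_Q^2+\sum_{k<K}\|\Delta c^k\|^2 .$$

Together with (10) and (A1), this gives the other two claims. □

This also proves Remark 3(i). While (A1) holds, Lemma 8 bounds $\|p^{(1)}(w^k)\|$ by a number $C$ that depends only on $R$ and the samples. The sum in (A1), including the next step, is then at most $C^2\tau\max_k\eta_k$. For small learning rates, (A1) follows by induction.

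The next lemma is a minimum modulus estimate of classical type.

**Lemma 9** Let $\lambda>0$. Let $B$ be analytic on $|\zeta|\le e^{\lambda/2}$, with $B(0)=1$ and $|B|\le e^\ell$. Then $B$ has at most $4\ell/\lambda$ zeros in $|\zeta|\le e^{\lambda/4}$. Moreover, $|B|\ge e^{-120\ell/\lambda}$ on some circle centred at $0$ with radius in $[e^{\lambda/8},e^{\lambda/4}]$.

**Proof.** By the Poisson–Jensen formula,

$$\ell-\log|B|=\psi+\sum_a\mathcal G(\cdot,a),$$

where $\psi\ge0$ is harmonic, $\mathcal G$ is the Green function of the disc, and $a$ runs over the zeros. Write $|a|=e^{\lambda/2-y_a}$. Evaluating at $0$ gives $\psi(0)+\sum_ay_a=\ell$, which bounds the number of zeros.

Let $|\zeta|=e^{\lambda/2-x}$ with $\lambda/4\le x\le3\lambda/8$. Harnack's inequality gives $\psi(\zeta)\le(1+8/\lambda)\psi(0)$. With $y=y_a$, and since $\log(\sinh t/t)$ is 1-Lipschitz,

$$\mathcal G(\zeta,a)\le\log\frac{\sinh((x+y)/2)}{\sinh(|x-y|/2)}\le y+\log\frac{x+y}{|x-y|}.$$

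If $y\le\lambda/8$, the last logarithm is at most $16y/\lambda$. If $y>\lambda/8$, we use

$$\int_0^\infty\log\frac{x+y}{|x-y|}\,\frac{dx}x=\frac{\pi^2}2$$

to see that its mean over $x\in[\lambda/4,3\lambda/8]$ is at most $3\pi^2/2\le120y/\lambda$. Summing over the zeros, we find an $x$ for which $\ell-\log|B|\le(1+120/\lambda)\ell$ on the whole circle. □

We now describe the limit in Theorem 6. Let $h\le n$, and let $f,f_0,\dots,f_{n-1}$ be an orthonormal basis of $\mathbb R^{n+1}$. For vectors $c,u_j\in\mathbb R^{n+1}$ and square matrices $V_d$ of size $n+1$, define

$$a_j=c^TV_1\cdots V_ju_j,\qquad \bar E=\frac12\sum_{j=0}^{n-1}(1-a_j)^2. \tag{11}$$

The *chain iteration* is gradient descent on $\bar E$, with rates $\eta_k$, in the variables

$$c,\quad u_0,\dots,u_{h-1},\quad V_1,\dots,V_h .$$

It starts from $c=\theta f$, $u_j=\kappa f_j$, $V_d=\theta I$, and the other variables keep these values.

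**Lemma 10** For linear networks under (A3), the limit $\bar E_k$ exists and equals the error of the chain iteration at step $k$. A window $h>n$ gives the same limit as $h=n$.

**Proof.** Fix the samples first. Consider the vectors $\Omega^iv$, where $i\in\mathbb Z$ and $v$ is $c^0/\theta$ or a column of $U^0/\kappa$. By (4) and induction, $c^k$ and the columns of $U^k$ are linear combinations of finitely many of these vectors. Likewise $V^k-V^0$ is a combination of their outer products. The coefficients, and $E(w^k)$, are polynomials in their inner products, and these polynomials do not depend on $M$.

As $M\to\infty$, any finite set of these vectors becomes orthonormal in probability. This follows from the Gaussian law of the $v$'s and from $M^{-1}\operatorname{tr}\Omega^i\to0$ for $i\ne0$. Hence $E(w^k)$ converges to its value for the following network. The hidden space is $\bigoplus_{d\in\mathbb Z}\mathcal H_d$, where each $\mathcal H_d$ is a copy of $\mathbb R^{n+1}$. The operator $V^0$ maps $\mathcal H_d$ to $\mathcal H_{d-1}$ as $\theta I$. The output weight is $\theta f\in\mathcal H_0$, and column $j$ of $U^0$ is $\kappa f_j\in\mathcal H_j$.

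Call a set of weights *graded* if $c\in\mathcal H_0$, column $u_j$ of $U$ lies in $\mathcal H_j$, and $V$ consists of blocks $V_d:\mathcal H_d\to\mathcal H_{d-1}$, all but finitely many equal to $\theta I$. For graded weights,

$$e(t)=\sum_j(1-a_j)x_j(t-j).$$

A graded $V$ has spectral radius $\theta$, so $\|V^i\|$ decays geometrically, uniformly on a neighbourhood of it. By the law of large numbers, as $Q\to\infty$,

$$\frac1Q\sum_te(t)y(t-i)\to\sum_{j\ge i}(1-a_j)V^{j-i}u_j\in\mathcal H_i,\qquad 
\frac1Q\sum_te(t)x_j(t-i)\to(1-a_j)\mathbf 1_{\{i=j\}}.$$

Also $(V^T)^ic\in\mathcal H_i$. Substituting into (4), we find that $p^{(h)}$ tends to the gradient of (11) in the listed variables, with zero in all other blocks. The terms with $i\ge n$ tend to zero, and $E$ tends to $\bar E$.

Finally, on the neighbourhood above, Young's inequality bounds the Lipschitz constants of $E$ and $p^{(h)}$ by $C(\|x\|_Q^2+\|O\|_Q^2)$, with $C$ independent of $Q$. Here differences of operators are measured in the Hilbert–Schmidt norm. The lemma follows by induction on $k$. □

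For the chain we use the notation

$$V_0=c^T,\qquad W_d=(u_{d-1},V_d),\qquad o_d=(V_0V_1\cdots V_d)^T,\qquad \pi_d=\|o_d\|,\qquad \phi_j=\kappa\theta^{j-h}f_j .$$

Then $a_j=o_j\cdot u_j$ for $j<h$, and $a_j=o_{h-1}\cdot V_h\phi_j$ for $j\ge h$. Let $\nabla\bar E$ denote the gradient in the trained variables. Keeping only the derivatives in $u_0,\dots,u_{h-1}$ and $V_h$ gives

$$\|\nabla\bar E\|^2\ge\sum_{j<h}\pi_j^2(1-a_j)^2+\pi_{h-1}^2\sum_{j\ge h}\|\phi_j\|^2(1-a_j)^2. \tag{12}$$

Put $\delta=2\kappa^2$. Call a state of the chain *balanced* if $\bar E\le n/2$ and

$$\|V_d^TV_d-W_{d+1}W_{d+1}^T\|\le\delta\quad(1\le d<h),\qquad \|cc^T-W_1W_1^T+\theta^2(I-ff^T)\|\le\delta. \tag{13}$$

The initial state satisfies (13) with $\kappa^2$ in place of $\delta$. In Lemmas 11 and 12, $n$ is large in terms of $\theta$.

**Lemma 11** Put $S=(\kappa\theta^n)^{-1/(h+1)}$. In a balanced state the following hold.

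(i) $\pi_d\ge\min(|a_j|,\frac12)$ whenever $d\le\min(j,h-1)$.

(ii) $\pi_{h-1}\|\phi_j\|\ge S^{-1}\min(|a_j|,\frac12)$ whenever $j\ge h$.

(iii) Suppose also that $\|V_h-\theta I\|\le\theta/4$. Then $\pi_0\ge\theta/2$, $\pi_d\ge\theta\pi_{d-1}/2$ for $1\le d\le h$, and $\pi_d\le8n$ for $d<h$. Moreover, for $j<h$, every product of consecutive factors in $a_j=V_0V_1\cdots V_ju_j$ has norm at most $16n$.

**Proof.** Send a vector $v$ through the chain from a layer $l\le h$, so that $y_{l-1}=W_lv$ and $y_{d-1}=V_dy_d$ for $0\le d<l$. Let $\gamma_d$ be the factor by which layer $d$ multiplies the norm of the signal. If $y_d\ne0$, the Cauchy–Schwarz inequality gives $\|W_{d+1}^Ty_d\|\ge\gamma_{d+1}\|y_d\|$. By (13),

$$\gamma_d^2\ge\gamma_{d+1}^2-\delta\quad(d\ge1),\qquad \gamma_0^2\ge\gamma_1^2-\theta^2-\delta .$$

Since $(1-n\delta)^{n/2}(1-\theta^2-n\delta)^{1/2}\ge\frac12$, it follows that

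$$\gamma_i\ge1\ \text{ and }\ d<i\quad\Longrightarrow\quad |o_d\cdot y_d|\ge\tfrac12\gamma_i^{\,d+1}\|y_d\|>0. \tag{14}$$

(i) Start with $v=(1,0)$ at layer $j+1$ if $j<h$, and with $v=(0,\phi_j)$ at layer $h$ otherwise. Then $\|v\|\le1$ and $a_j=o_d\cdot y_d$. If $\|y_d\|\le1$, then $\pi_d\ge|a_j|$. Otherwise some $\gamma_i$ with $i>d$ exceeds one, and (14) gives $\pi_d\ge\frac12$.

(ii) For the same signal, $|a_j|\le\pi_{h-1}\gamma_h\|\phi_j\|$. This settles the case $\gamma_h\le S$. If $\gamma_h>S$, then (14) gives $\pi_{h-1}\ge S^h/2$, and we use $\|\phi_j\|\ge S^{-h-1}$.

(iii) The matrices $V_1,\dots,V_h$ are square. By (13) and downward induction from $V_h$, their least singular values squared are at least $9\theta^2/16-n\delta$. In the same way,

$$(c\cdot f)^2\ge\|V_1^Tf\|^2-\delta\ge\theta^2/4 .$$

This proves the lower bounds.

For the upper bound, put $\beta_0=\pi_0$ and $\beta_d=\pi_d/\pi_{d-1}$. Evaluate (13) on $o_d/\pi_d$ and use $\|V_do_d\|\ge\beta_d\pi_d$. This gives

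$$\beta_{d+1}^2\ge\beta_d^2-a_d^2/\pi_d^2-\delta\qquad(0\le d<h). \tag{15}$$

Since $\bar E\le n/2$, we have $\sum_da_d^2\le4n$. Suppose that $d<h$ is the first index with $\pi_d>8n$. Then $\beta_d>1$. By (15) and induction on $i=d,\dots,h$,

$$\beta_i^2\ge1-\frac{4n}{(4n)^2}-n\delta\ge1-\frac1{2n},\qquad \pi_i\ge8n\Bigl(1-\frac1{2n}\Bigr)^{n/2}\ge4n .$$

This contradicts $\beta_h\le\|V_h\|\le5/8$.

It remains to bound the products. One that begins with $V_0$ has norm $\pi_b\le8n$ or $|a_j|\le2\sqrt n$. If $1\le i\le b<h$ and $\|V_i\cdots V_by\|>\|y\|$, then (14) gives

$$\|V_i\cdots V_by\|\le2|o_b\cdot y|\le16n\|y\| .$$

In the same way, a product that ends with $u_j$ has norm at most $\max(1,2|a_j|)$. □

**Lemma 12** Put $E_\circ=(n-h)/2+3/8$ and $\mu=n^{-C}\theta^{2n/(h+1)}$, with $C$ large enough. In a balanced state the following hold.

(i) If $\bar E>E_\circ$ and $\|V_h-\theta I\|\le\theta/4$, then $\|\nabla\bar E\|\ge\theta/8$.

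(ii) If $\bar E\le E_\circ$, then $\|\nabla\bar E\|^2\ge\mu\bar E$.

**Proof.** (i) By Lemma 11(iii), $\sum_{j\ge h}|a_j|\le16n\kappa$. So the indices $j\ge h$ contribute at most $(n-h)/2+1/8$ to $\bar E$, and $\sum_{j<h}(1-a_j)^2>\frac12$.

If $a_j\ge\frac12$ for all $j<h$, then $\pi_j\ge\frac12$ for these $j$ by Lemma 11(i), and (12) gives $\|\nabla\bar E\|^2\ge\frac18$. Otherwise let $j<h$ be the first index with $a_j<\frac12$. Parts (i) and (iii) of Lemma 11 give $\pi_j\ge\theta/4$, and (12) gives the claim.

(ii) Since $(1-a)^2\ge1-2a$, the hypothesis implies $\sum_{j\ge h-1}a_j\ge\frac18$. By Lemma 11(i), $\pi_d\ge1/(8n)$ for all $d<h$.

If every $a_j\ge\frac12$, then Lemma 11 shows that every coefficient in (12) is at least $1/(4S^2)$. Hence $\|\nabla\bar E\|^2\ge\bar E/(2S^2)$.

Otherwise let $j$ be the first index with $a_j<\frac12$. If $j\le h$, then (12) gives $\|\nabla\bar E\|\ge\kappa/(16n)$. If $j>h$, apply Lemma 11(ii) to $j-1$ and use $\|\phi_j\|=\theta\|\phi_{j-1}\|$. This gives $\|\nabla\bar E\|\ge\theta/(4S)$.

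The claim follows in all cases, because $\bar E\le n/2$ and $S\le n^2\theta^{-n/(h+1)}$. □

**Proof of Theorem 4.** We omit the superscript $K$ and put $\lambda=\log(1/\rho)$.

(a) By Lemma 8 we can write $V=V'+F_1F_2^T$, where $F_1,F_2$ have $m$ columns and

$$\|V'\|\le\rho,\qquad \|F_1\|\le R,\qquad \|F_2\|\le1 .$$

On the disc $|\zeta|\le e^{\lambda/2}$, the matrix $Z=(I-\zeta V')^{-1}$ is analytic and $\|Z\|\le2/(1-\rho)$. Put

$$A=I_m-\zeta F_2^TZF_1,\qquad B=\det A,\qquad L=\frac{3R}{\sqrt\rho\,(1-\rho)} .$$

Then $\|A\|\le L$, $|B|\le L^m$ and $B(0)=1$. By the Woodbury identity,

$$BH=c^T\bigl(BZ+\zeta ZF_1\operatorname{adj}(A)F_2^TZ\bigr)U .$$

So $BH$ is analytic on the disc, with $\|BH\|\le2R^2\|Z\|L^m\le L^{m+2}$.

Apply Lemma 9 with $\ell=m\log L$. We obtain a circle $\Gamma$, of radius at least $e^{\lambda/8}$, on which

$$\|H\|\le D:=L^{m+2+120m/\lambda},$$

and inside which $B$ has $d_1\le4m\lambda^{-1}\log L$ zeros.

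Let $H^{(1)}$ be the sum of the principal parts of $H$ inside $\Gamma$. It is real, it vanishes at infinity, and its poles are among these zeros, counted with multiplicity. Hence it has the form (3) with $d=d_1$. The integral of $H^{(1)}(\zeta)\zeta^{-j-1}$ over $\Gamma$ vanishes for $j\ge0$, as one sees by moving the contour to infinity. Therefore the Taylor coefficients of $H^{(2)}=H-H^{(1)}$ satisfy

$$H^{(2)}_j=\frac1{2\pi\mathrm i}\oint_\Gamma H(\zeta)\zeta^{-j-1}\,d\zeta,\qquad \|H^{(2)}_j\|\le De^{-\lambda j/8}. \tag{16}$$

Keep the first

$$d_2=\left\lceil\frac8\lambda\log\frac{D}{\varepsilon(1-e^{-\lambda/8})}\right\rceil$$

of these coefficients, and add the resulting polynomial to $H^{(1)}$. The sum has the form (3) with $d=d_1+d_2$, and by (16) it is within distance $\varepsilon$ of $H$. Since $\log L\le C\log R+\lambda/2$, the bound (8) follows.

(b) This follows from (a), (2) and the triangle inequality.

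(c) By Lemma 8 there is a matrix $W'=(U',V')$ of rank at most one with $\|W'\|\le R$ and $\|W-W'\|\le\rho$. Put $b=\operatorname{tr}V'$. Then

$$(I-\zeta V')^{-1}=I+\frac{\zeta V'}{1-b\zeta},$$

and the network $(c,W')$ has the first-order transfer function $H'(\zeta)=c^TU'/(1-b\zeta)$.

Let $\Gamma$ be the circle of radius $2$ if $|b|\le\frac14$, and of radius $8$ otherwise. On $\Gamma$ we have $\|(I-\zeta V')^{-1}\|\le9R$. Since $72\rho R\le\frac12$, the matrix $I-\zeta\tilde V$ has an inverse of norm at most $18R$ on $\Gamma$, for every $\tilde V$ on the segment from $V'$ to $V$. Consequently $\|H-H'\|\le C\rho R^4$ on $\Gamma$, and $\det(I-\zeta V)$ has as many zeros inside $\Gamma$ as $1-b\zeta$.

If $|b|\le\frac14$, there is no such zero. Cauchy's estimate then shows that $H$ is within distance $C\rho R^4$ of $H'$.

If $|b|>\frac14$, there is one zero, which is simple and real. So $H^{(1)}$ has the form (3) with $d=1$. The pole of $H'$ lies inside $\Gamma$, so $H$ may be replaced by $H-H'$ in the integral in (16). Thus $H$ is within distance $C\rho R^4$ of $H^{(1)}$. □

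**Proof of Proposition 5.** The linear iteration commutes with the rotations in (A2). For fixed $k$, its norms $\|c^k\|$ and $\|W^k\|$ are bounded in probability. On a fixed input sequence, each of its vectors $s(t)$ therefore has a rotation invariant law and a norm bounded in probability. It follows that $\|s(t)\|_\infty\to0$ in probability.

Suppose that the weights of the two networks at epoch $k$ differ by $o(1)$. For $G=\tanh$,

$$\|G(s)-s\|\le\|s\|_\infty^2\|s\|,\qquad \|G'(s)-I\|\le\|s\|_\infty^2 .$$

By induction on $t$, the vectors $s(t)$ and $y(t)$ of the two networks differ by $o(1)$ in Euclidean norm, and $\|G'(s(t))-I\|\to0$. The outputs and the backpropagated vectors then also differ by $o(1)$. The approximated gradient is a sum of a fixed number of these vectors and their outer products, with the errors $e(t)/Q$ as coefficients. So the weights at epoch $k+1$ differ by $o(1)$, and induction on $k$ finishes the proof. □

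**Proof of Theorem 6.** By Proposition 5 and Lemma 10, it suffices to study the chain iteration with $h\le n$. We now write $w$ for its trained variables.

(a) Let $\eta\le\kappa^2/n$. We show by induction that, for $\eta$ small enough,

$$\bar E_{k+1}\le\bar E_k-\frac\eta2\|\nabla\bar E(w^k)\|^2. \tag{17}$$

Suppose that (17) holds for all steps before $k$. Then

$$\sum_{i<k}\|\Delta w^i\|^2\le2\eta\bar E_0=\eta n\le\kappa^2. \tag{18}$$

For $0\le d<h$, the function $\bar E$ depends on $V_d$ and $W_{d+1}$ only through their product. As in Lemma 8, one step therefore changes $V_d^TV_d-W_{d+1}W_{d+1}^T$ by

$$\Delta V_d^T\Delta V_d-\Delta W_{d+1}\Delta W_{d+1}^T .$$

By (18), the states $w^0,\dots,w^k$ are balanced.

Consider the initial steps, during which $\bar E>E_\circ$ and $\|V_h-\theta I\|\le\theta/4$. By (17) and Lemma 12(i), their total training time is at most $64n/\theta^2$. By Lemma 11(iii), each of them changes $V_h$ by at most

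$$\eta\pi_{h-1}\kappa\sqrt{2\bar E}\le8\eta n^{3/2}\kappa .$$

The total change is at most $512\,n^{-3/2}\theta^{-2}<\theta/4$. So the condition on $V_h$ cannot fail before $\bar E\le E_\circ$. From then on Lemma 12(ii) applies, by monotonicity. Enlarging the constant in $\mu$ if necessary, we obtain

$$\|\nabla\bar E(w^i)\|^2\ge\mu\bar E_i\qquad(i\le k). \tag{19}$$

By (17) and (19),

$$\|\Delta w^i\|\le4\mu^{-1/2}\bigl(\bar E_i^{1/2}-\bar E_{i+1}^{1/2}\bigr)\qquad(i<k).$$

Hence $w^k$ lies within $4\sqrt{n/\mu}$ of $w^0$. This ball does not depend on $\eta$ or $k$, and $\bar E$ is a polynomial. Taylor's formula therefore gives (17) at step $k$, provided $\eta$ is below a threshold that depends only on $n,h,\theta$. This completes the induction.

It follows that $\bar E_k$ decreases and $\bar E_k\le\frac n2e^{-\mu\eta k/2}$. Thus $\tau\le1+2\mu^{-1}\log(4n)$, which is the upper bound in (9).

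The lower bound in (9) is trivial for $h=n$, so let $h<n$. By (18) and the Cauchy–Schwarz inequality, $\|w^K-w^0\|\le\sqrt{n\tau}$. Since $\bar E_K\le\frac18$,

$$\tfrac12\le a_{n-1}=c^TV_1\cdots V_h\phi_{n-1}\le(1+\sqrt{n\tau})^{h+1}\kappa\theta^{n-1-h}.$$

Hence $1+\sqrt{n\tau}\ge\theta\cdot\theta^{-n/(h+1)}$, which completes (9).

(b) For $h=n$, the matrix $V_h$ does not occur in $\bar E$ and stays equal to $\theta I$. Lemma 11(iii) therefore applies at $w^k$ in the induction above, and all products of consecutive factors in (11) have norm at most $16n$.

Perturb each factor by at most $\nu=1/(32n(n+2))$. Expanding such a product shows that its norm remains at most

$$16n(1+16n\nu)^{n+2}\le32n .$$

Each first or second derivative of $a_j$ is a sum of $O(n^2)$ terms, and each term contains at most three such products. So the gradient and the Hessian of $\bar E$ are bounded by a polynomial in $n$ on the ball of radius $\nu$ about $w^k$. Therefore (17) holds for $\eta=n^{-C}$ with $C$ large.

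(c) For $h=1$ we have $a_j=c^TW_1v_j$, where the vectors $v_0=(1,0)$ and $v_j=(0,\phi_j)$, $j\ge1$, are orthogonal and have norm at most one. The step has the form (6), with $r=\sum_j(1-a_j)v_j$. While $\bar E\le n$, both $\|r\|^2$ and $c^TW_1r=\sum_j(1-a_j)a_j$ are $O(n)$.

Expanding one step gives the identity

$$\sum_j(1-a_j)\Delta a_j=\eta_k^{-1}\|\Delta w\|^2+\eta_k^2\,(c^TW_1r)\,\|r\|^2 .$$

The left side is $O(n)$, because the error is at most $n$ before and after the step. Hence $\|\Delta w\|^2\le Cn^2$. In each epoch, $\|w\|^2$ therefore grows by

$$4\eta_kc^TW_1r+\|\Delta w\|^2\le Cn^2 .$$

Since $\|w^0\|^2=O(n)$, at epoch $K$ we have

$$\tfrac12\le a_{n-1}\le\|w^K\|^2\kappa\theta^{n-2}\le Cn^2K\theta^{n}.$$

This proves (c). □

**Proof of Corollary 7.** With probability tending to one, $\|x\|_Q^2\le2n$ and the empirical second moment matrix of $(x(t),x(t-1),\dots,x(t-2n))$ is at least $\frac12I$. We work on this event.

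Let $z$ be the output of any linear network with $d\le n/4$ hidden neurons, and let $T$ be the delay operator. By (3),

$$q(T)(O-z)=q(T)O-P(T)x .$$

On the right side, input $j$ passes through the filter $\zeta^jq(\zeta)-P_j(\zeta)$. For $j\ge d$ these two polynomials have no monomial in common. Writing $\|q\|$ for the Euclidean norm of the coefficients of $q$, we obtain

$$\tfrac12(n-d)\|q\|^2\le\|q(T)(O-z)\|_Q^2\le(d+1)\|q\|^2\|O-z\|_Q^2 .$$

For $n\ge8$ this gives $2E_d^*\ge1$.

Apply Theorem 4 with $\varepsilon=1/(4\sqrt n)$. If the number $d$ in (8) were at most $n/4$, part (b) would give $\sqrt{2E(w^K)}\ge1-\sqrt2/4>\frac12$, contrary to the hypothesis. So the right side of (8) exceeds $n/4$. For large $n$ this gives $R^2\ge\rho^{-n/(Cm)}$. □
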